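# On the least order of rational approximations of sub-ideal causal smoothing filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable rational approximations of causal smoothing filters are considered in continuous time. If the gain is $\exp(-(c+o(1))|\omega|^q)$, where $c>0$ and $0<q<1$, then a uniform error $\varepsilon$ requires an order of at least $(\gamma(q)-o(1))\ln(1/\varepsilon)$, whatever the phase. The constant $\gamma(q)$ is explicit, is best possible, and tends to infinity as $q\to1$. For Dokuchaev's filters $e^{-a(s+b)^q}$, $a,b>0$, the least order is asymptotic to $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)/(\pi^2q)$. It drops to $(\gamma(q)+o(1))\ln(1/\varepsilon)$ if a fixed relative error in $(0,1)$ is allowed in addition.

**Key words:** causal filters, sub-ideal filters, rational approximation, lower bounds, Hankel operators.

## 1 Introduction

This paper concerns the number of states needed to implement a strongly smoothing causal filter. A nonzero causal filter cannot have an exponentially decaying gain. Dokuchaev [8] approached this limit with the sub-ideal filters
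$$H_{a,b,q}(s)=e^{-a(s+b)^q},\qquad a,b>0,\quad 0<q<1. \tag{1}$$
He left two problems: the passage to discrete time, which he treated in [9], and approximation by rational functions. We address the second problem, both for (1) and for any filter that could replace it.

Optimal rates of rational approximation are known for classes of delay systems [10] and for functions with a suitable analytic continuation [11]. Root-exponential upper bounds hold for a class of parabolic systems [14]. Lower bounds are scarcer; see the discussion in [2]. They are usually derived from Hankel singular values [1] or winding numbers, and both of these depend on the phase.

We show that the decay of the gain alone imposes a lower bound on the order, and we find its exact constant. We are not aware of an earlier sharp bound of this kind. The filters (1) miss the bound by a factor of order $\ln\ln(1/\varepsilon)$. After an arbitrarily small relative perturbation, they attain it along a sequence of tolerances. We also give explicit filters that come within a constant factor of the bound for all small tolerances, and this factor tends to one as $q\to1$.

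The lower bound rests on Bode's gain–phase relation [4]. The construction uses the idea of model reduction by phase matching; see [12].

## 2 Problem setting

Let $\mathbf C^\pm=\{s:\pm\operatorname{Re}s>0\}$. A *filter* is a bounded holomorphic function $H$ on $\mathbf C^+$ that is real, i.e., $H(\bar s)=\overline{H(s)}$. Thus all filters are causal and stable. The order of a rational filter is the number of its poles, counted with multiplicity.

For $\varepsilon>0$ and $\eta\in[0,1)$, let $N(H,\varepsilon,\eta)$ be the least order of a rational filter $R$ such that
$$|R(i\omega)-H(i\omega)|\le\varepsilon+\eta|H(i\omega)|\quad\text{for a.e. }\omega\in\mathbf R. \tag{2}$$
It is $+\infty$ if there is no such $R$. We write $N(H,\varepsilon)=N(H,\varepsilon,0)$ and
$$L=\ln(1/\varepsilon).$$
Unless stated otherwise, limits are taken as $L\to\infty$. The letters $C,c_1$ denote positive constants independent of $L$.

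We ask three questions.

- **(A)** How small can $N$ be for a filter with a given decay of the gain?
- **(B)** Which filters achieve the smallest value?
- **(C)** How large is $N$ for the filters (1)?

**The constant.** Let $x_q\in(0,1)$ and $\gamma(q)$ be defined by
$$I(x)=\int_0^x\frac{du}{u^q(1-u^2)},\qquad I(x_q)=\pi\tan\frac{\pi q}2,\qquad \gamma(q)=\frac1{\pi^2}\ln\frac{1+x_q}{1-x_q}. \tag{3}$$
We have $I(x)=\operatorname{artanh}x+x^{1-q}/(1-q)+O(1)$ uniformly in $x$ and $q$. Hence
$$\gamma(q)=\frac{2}{\pi^2(1-q)}+O(1)\quad\text{as }q\to1. \tag{4}$$

The constant arises from a phase lag. Put
$$V(s)=\frac1\pi\int_{-1}^1\frac{1-|t|^q}{s-it}\,dt,\qquad s\in\mathbf C^+,$$
so that $\operatorname{Re}V(ix)=(1-|x|^q)^+$. Let $\Phi(x)$ be the imaginary part of $s^q/\cos(\pi q/2)-V(s)$ at $s=ix$. This function is odd and continuous. For $0<x<1$,
$$\pi\Phi(x)=\Big(\int_0^\infty+\int_0^1\Big)\ln\Big|\frac{t^{1/q}+x}{t^{1/q}-x}\Big|\,dt=\ln\frac{1+x}{1-x}+2x^q\big(I(x_q)-I(x)\big). \tag{5}$$
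Here the first integral is the standard one with value $\pi x^q\tan(\pi q/2)$. The second equals $-\pi\operatorname{Im}V(ix)$, since $(1-|y|^q)^+=\int_0^1\mathbb 1_{\{|y|<t^{1/q}\}}dt$. The last equality follows by writing $\int_0^1=\int_0^\infty-\int_1^\infty$ and integrating by parts. Consequently,
$$\pi\Phi'(x)=2q|x|^{q-1}\big(I(x_q)-I(|x|)\big),\qquad \int_{-1}^1(\Phi')^+dx=2\Phi(x_q)=2\pi\gamma(q). \tag{6}$$

**Classical tools.** For $1<p<\infty$, let $P_\pm$ be the bounded complementary projections of $L_p(i\mathbf R)$ onto the Hardy spaces $\mathbf H^p_\pm$ of $\mathbf C^\pm$. If $g\in\mathbf H^p_+$ and $b>0$, then $g(s)\to0$ as $s\to\infty$ in $\operatorname{Re}s\ge b$, and
$$\sup_{\operatorname{Re}s\ge b}|g(s)|\le C_{p,b}\|g\|_p. \tag{7}$$

We also use the Adamjan–Arov–Krein theorem ([1]; [15, Ch. 4]). Let $\phi(x)=\phi(\infty)+\int k(t)e^{-ixt}dt$ be continuous on $\mathbf R\cup\{\infty\}$, where $\phi(\infty)$ and $k\in L_2(\mathbf R)$ are real. Let $s_0\ge s_1\ge\dots$ be the singular values of the Hankel operator with kernel $k(t+t')$ on $L_2(0,\infty)$. Then
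$$\inf_S\ \sup_x|\phi(x)-S(ix)|=s_m\le\Big(\frac1{m+1}\int_0^\infty t\,k(t)^2dt\Big)^{1/2}, \tag{8}$$
where $S$ runs over real rational functions with at most $m$ poles in $\mathbf C^-$.

In the usual statement, $S$ may contain a non-rational summand that is bounded and holomorphic in $\mathbf C^-$. The optimal $S$ is then unique, hence real. Since $\phi$ is continuous, that summand can be replaced by a Fejér mean in $(1+s)/(1-s)$ with an arbitrarily small loss. The inequality in (8) is the Hilbert–Schmidt bound.

## 3 A lower bound for the order

**Theorem 1.** *Let $H$ be a filter with $\ln|H(i\omega)|\sim-c|\omega|^q$ as $|\omega|\to\infty$, where $c>0$ and $0<q<1$. Then, for every $\eta\in[0,1)$,*
$$\liminf_{\varepsilon\to0}\frac{N(H,\varepsilon,\eta)}{\ln(1/\varepsilon)}\ge\gamma(q).$$

For a filter $F\not\equiv0$, put $u_F(\omega)=\ln|F(i\omega)|$. By the Paley–Wiener condition, $u_F/(1+\omega^2)$ is integrable. Let
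$$\Lambda u(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(x)-u(y)}{(x-y)^2}\,dy.$$
If $f\in C_c^\infty(\mathbf R)$, $u$ is smooth near $\operatorname{supp}f$, and $u/(1+\omega^2)$ is integrable, then
$$\int f\Lambda u=\int u\Lambda f=\frac1{2\pi}\iint\frac{(f(x)-f(y))(u(x)-u(y))}{(x-y)^2}\,dx\,dy. \tag{9}$$
At points of the axis where $F$ is holomorphic and nonzero, the group delay $\tau_F(\omega)=-\frac d{d\omega}\arg F(i\omega)$ satisfies Bode's inequality
$$\tau_F\ge\Lambda u_F. \tag{10}$$
Indeed, $\ln|F|$ is majorized by the Poisson integral of $u_F$ and agrees with it on the axis, so one can compare the normal derivatives. For outer $F$, equality holds. In particular,
$$\Phi'=\Lambda\big[-|x|^q+\max(-|x|^q,-1)\big],\qquad0<|x|<1. \tag{11}$$

**Lemma 1.** *Let $H$ be a filter, $R$ a rational filter of order $n$, and $f\in C_c^\infty(\mathbf R)$ with $0\le f\le1$. Suppose that, on a neighborhood of $\operatorname{supp}f$, $R(i\omega)$ has no zeros and $|R/H-1|\le\theta$ a.e., where $0<\theta<1$. Then*
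$$2\pi n\ge\int(u_H+u_R)\Lambda f-2\theta\|f'\|_1.$$

*Proof.* Let $R=P/Q$ in lowest terms. Put $\widetilde R(s)=P(-s)/Q(s)$ and $B(s)=Q(-s)/Q(s)$. On the axis, $|\widetilde R|=|R|$ and $R\widetilde R=|R|^2B$. Hence $\tau_R+\tau_{\widetilde R}=\tau_B$. Since $\tau_B\ge0$ and $\int\tau_B=2\pi n$, inequality (10) for $\widetilde R$ gives
$$2\pi n\ge\int f\tau_R+\int u_R\Lambda f.$$

Let $H_\sigma(s)=H(s+\sigma)$. Near $\operatorname{supp}f$, the values of $H/R$ lie a.e. in the disc $\{z:|1/z-1|\le\theta\}$. By the Poisson formula and convexity, the distance from $H_\sigma(i\omega)/R(i\omega)$ to this disc tends to zero uniformly on $\operatorname{supp}f$ as $\sigma\downarrow0$. Thus $|\operatorname{Arg}(H_\sigma/R)|\le2\theta$ there for small $\sigma$. Integration by parts and (10) give
$$\int f\tau_R\ge\int f\tau_{H_\sigma}-2\theta\|f'\|_1\ge\int u_{H_\sigma}\Lambda f-2\theta\|f'\|_1.$$
Let $\sigma\downarrow0$. On $\operatorname{supp}f$, the convergence $u_{H_\sigma}\to u_H$ is bounded. Elsewhere, $\Lambda f\le0$ and $u_{H_\sigma}\le\ln\|H\|_\infty$, so Fatou's lemma applies. $\square$

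*Proof of Theorem 1.* Fix a smooth $f_0$ with compact support in $(-1,1)\setminus\{0\}$ and $0\le f_0\le1$. Put $\Omega=(L/c)^{1/q}$ and $f(\omega)=f_0(\omega/\Omega)$. The norms $\|f'\|_1$ and $\|\Lambda f\|_1$ do not depend on $L$.

Let $R$ have order $n$ and satisfy (2). Near $\operatorname{supp}f$, we have $\varepsilon/|H|\to0$ uniformly. Hence Lemma 1 applies with $\theta=(1+\eta)/2$, and $u_R=\max(u_H,-L)+O(1)$ on $\operatorname{supp}f$. Off this support, $u_R\le\max(u_H,-L)+\ln3$ and $\Lambda f\le0$. Therefore,
$$2\pi n\ge\int\big(u_H+\max(u_H,-L)\big)\Lambda f-O(1).$$
Further, $u_H(\Omega x)/L\to-|x|^q$ in $L_1(dx/(1+x^2))$. By (11), the right-hand side equals $L\int f_0\Phi'+o(L)$. By (6), the supremum of $\int f_0\Phi'$ over $f_0$ is $2\pi\gamma(q)$. $\square$

An irregular gain does not remove the obstruction. Let
$$\lambda(t)=\operatorname{mes}\{\omega:|H(i\omega)|>e^{-t}\}.$$

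**Theorem 2.** *Let $H\not\equiv0$ be a filter with $\liminf_{t\to\infty}\ln\lambda(t)/\ln t\le1/q$, where $0<q<1$. Then*
$$\limsup_{\varepsilon\to0}\frac{N(H,\varepsilon)}{\ln(1/\varepsilon)}\ge\gamma(q).$$
*In particular, this holds if $|H(i\omega)|\le Ce^{-c|\omega|^q}$ for some $c>0$.*

*Proof of Theorem 2.* The function $\lambda$ is finite and nondecreasing, and it tends to infinity. Put $\beta=x_q^q$ and $l=\beta L$. Let $R$ have order $n$, with $\|H-R\|_\infty\le\varepsilon$. Since $\lambda$ is finite, $|R(\infty)|\le\varepsilon$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For large $L$, the function $f=\psi(u_R+l)$ belongs to $C_c^\infty$. We claim that
$$\|f'\|_1+\|\Lambda f\|_1\le Cn. \tag{12}$$
Since $|R(i\omega)|^2$ is rational of degree at most $2n$, we have $\|f'\|_1\le2n$.

For the other term, write $\psi=\psi_1-\psi_2$, where the $\psi_j$ are smooth and convex, vanish on $(-\infty,-2]$, and have bounded derivatives. Put $f_j=\psi_j(u_R+l)$. Convexity, used as in [7], and (10) give
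$$\Lambda f_j\le\psi_j'(u_R+l)\Lambda u_R\le C|\tau_R|\quad\text{a.e.}$$
Each zero or pole of $R$ contributes at most $\pi$ to $\|\tau_R\|_1$. Also, $\int\Lambda f_j=0$. Hence $\|\Lambda f_j\|_1\le Cn$, and (12) follows.

On the open set $U=\{u_R>-l-2\}\supset\operatorname{supp}f$, both $|R/H-1|$ and $|u_R-u_H|$ are $O(e^{l-L})$. Put $u=u_R$ on $U$ and $u=u_H$ elsewhere, and let $w=u+u_R$. By Lemma 1, (12) and (9),
$$(2\pi+o(1))\,n\ge\frac1{2\pi}\iint\frac{(f(x)-f(y))(w(x)-w(y))}{(x-y)^2}\,dx\,dy. \tag{13}$$
The integrand is nonnegative, because $f=\psi(u_R+l)=\psi(u+l)$.

Fix $0<\beta_1<\beta<\beta_2<1$. Put $W=-u_H$ and $m(t)=1+\mathbb 1_{\{t<1\}}$. If $W(x)<\beta_1L$ and $W(y)\ge\beta_2L$, then $f(x)=1$, $f(y)=0$, and
$$\begin{aligned}w(x)-w(y)&\ge W(y)+\min(W(y),L)-2W(x)-2\\&\ge L\Big(2\int_0^{\beta_1}\mathbb 1_{\{W(x)<tL\}}dt+\int_{\beta_2}^\infty m(t)\mathbb 1_{\{W(y)\ge tL\}}dt\Big).\end{aligned}$$

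For sets $E\subset E'$ of finite positive measure,
$$\int_E\int_{\mathbf R\setminus E'}\frac{dy\,dx}{(x-y)^2}\ge2\ln\frac{|E'|+|E|}{|E'|-|E|}.$$
Indeed, by the Riesz rearrangement inequality [13, Ch. 3], concentric intervals maximize $\int_E\int_{E'}(\delta+(x-y)^2)^{-1}dy\,dx$ among sets of given measures. It remains to pass to the complement of $E'$ and let $\delta\downarrow0$.

Keeping only the above pairs $(x,y)$ and their transposes in (13), we obtain
$$(\pi^2+o(1))\frac nL\ge2\int_0^{\beta_1}k_L(t,\beta_2)\,dt+\int_{\beta_2}^\infty m(t)k_L(\beta_1,t)\,dt. \tag{14}$$
Here
$$k_L(t,t')=\kappa\Big(\ln\frac{\lambda(t'L)}{\lambda(tL)}\Big),\qquad\kappa(z)=\ln\coth\frac z2,$$
with $\kappa(0)=+\infty$, and with $k_L(t,t')=0$ if $\lambda(tL)=0$.

Let $g(r)=\ln\lambda(e^r)$, and choose $T_j\to\infty$ with $\limsup g(T_j)/T_j\le1/q$. For fixed $0<t<t'$ and any sufficiently large fixed $r_0$, monotonicity gives
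$$\int_{r_0}^{T_j-r_0}\big(g(r+\ln t')-g(r+\ln t)\big)dr\le g(T_j)\ln(t'/t).$$
The function $\kappa$ is positive, convex and decreasing. By Jensen's inequality, for every fixed $r_*$,
$$\liminf_j\frac1{T_j}\int_{r_*}^{T_j}k_{e^r}(t,t')\,dr\ge\kappa\Big(\frac1q\ln\frac{t'}t\Big).$$

We may assume that $\limsup N(H,\varepsilon)/L$ is finite. Take $n=N(H,\varepsilon)$, average (14) over $\ln L\in[r_*,T_j]$ with $r_*$ large, and apply Fatou's lemma. Then let $\beta_1,\beta_2\to\beta$. By (5) and (6),
$$\pi^2\limsup\frac{N(H,\varepsilon)}L\ge\int_0^\infty m(t)\ln\Big|\frac{t^{1/q}+x_q}{t^{1/q}-x_q}\Big|dt=\pi^2\gamma(q).\qquad\square$$

This gives the cost of the sub-ideality requirement, Condition (c) of [8].

**Corollary 1.** *Let $H\not\equiv0$ be a filter whose gain is nonincreasing in $|\omega|$. Suppose that $\int_1^\infty|\ln|H(i\omega)||^\delta(1+\omega^2)^{-1}d\omega=\infty$ for some $\delta>1$. Then $\limsup N(H,\varepsilon)/L\ge\gamma(1/\delta)$. If the integral diverges for every $\delta>1$, this upper limit is infinite.*

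*Proof.* For each $q\in(0,1/\delta)$, there are arbitrarily large $\omega$ with $-u_H(\omega)\ge\omega^q$. For these, $\lambda(\omega^q)\le2\omega$. Hence Theorem 2 applies with the exponent $1/\delta$. The last statement follows from (4). $\square$

## 4 Sub-ideal filters of the least order

Let $\mathcal A$ be the real Banach space of filters that are continuous on the closed half-plane, including infinity, with the uniform norm. Rational filters are dense in $\mathcal A$.

**Theorem 3.** *Let $H=H_{a,b,q}$ and $0<\eta<1$.*

*(i) We have $N(H,\varepsilon,\eta)\sim\gamma(q)\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

*(ii) There exists $F\in\mathcal A$ with $\|F-1\|_\infty<\eta$ such that*
$$\liminf_{\varepsilon\to0}\frac{N(HF,\varepsilon)}{\ln(1/\varepsilon)}=\gamma(q).$$

Thus the constant in Theorem 1 cannot be increased for any $c$, $q$ or $\eta$, including $\eta=0$. The proof begins by showing that, to leading order, only the increase of $\Phi$ requires stable poles.

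**Lemma 2.** *There is $\alpha\in(0,1)$ with the following property. For all large $L$, there is a real rational function $S$ with at most $(\gamma(q)+o(1))L$ poles in $\mathbf C^-$ such that*
$$|S(ix)|\le2\quad(x\in\mathbf R),\qquad|S(ix)-e^{-iL\Phi(x)}|\le L^{-\alpha}\quad(|x|\le1).$$

*Proof.* Define odd, absolutely continuous, nondecreasing functions $\Theta_1,\Theta_2$ as follows. On $(-1,1)$, let $\Theta_1'=L(\Phi')^+$ and $\Theta_2'=L(-\Phi')^+$. On $1<|x|<2$, let $\Theta_j'$ be a constant in $[0,2\pi)$ such that $\Theta_j(2)\in2\pi\mathbf Z$. For $|x|>2$, let $\Theta_j'=0$.

The numbers $d_j=\frac1{2\pi}\int\Theta_j'$ are integers, and $d_1=\gamma(q)L+O(1)$. By (6), $\Phi'$ is smooth apart from a power singularity at $0$ and logarithmic singularities at $\pm1$, and $|\Phi''(x)|\le C(|x|^{q-2}+(1-|x|)^{-1})$. Hence $\|\Theta_j'(\cdot+h)-\Theta_j'\|_1\le CL|h|^q$, and
$$\int|\Theta_j(x+h)-\Theta_j(x)-h\Theta_j'(x)|\,dx\le CL|h|^{1+q}. \tag{15}$$

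Write $\phi_j(x)=e^{i\Theta_j(x)}=1+\int k_j(t)e^{-ixt}dt$. The function $k_j$ is real. Put $A_j^\pm=\int_{\pm t>0}|t|k_j(t)^2dt$. Parseval's identity and the formula $\int|e^{iht}-1|^2h^{-2}dh=2\pi|t|$ give
$$A_j^++A_j^-=\iint\frac{|\phi_j(x+h)-\phi_j(x)|^2}{4\pi^2h^2}dx\,dh,\qquad d_j=\iint\frac{|e^{ih\Theta_j'(x)}-1|^2}{4\pi^2h^2}dx\,dh.$$
The integrals of both numerators in $x$ are bounded by an absolute constant. Therefore, by (15),
$$|A_j^++A_j^--d_j|\le C\int\frac{\min(1,L|h|^{1+q})}{h^2}dh\le CL^{1/(1+q)}.$$

On the other hand, $A_j^--A_j^+=d_j$. This is the degree formula of Brezis [5]. It follows from $2\pi d_j=-i\int\phi_j'(\bar\phi_j-1)$ by mollification and Parseval's identity. Thus $A_j^+\le CL^{1/(1+q)}$.

Fix $\mu\in(1/(1+q),1)$ and $0<\alpha<(\mu-1/(1+q))/2$. Let $m=\lceil L^\mu\rceil$. By (8), there are real rational $S_j$ with at most $m$ poles in $\mathbf C^-$ such that $\sup_x|S_j(ix)-\phi_j(x)|=o(L^{-\alpha})$.

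The winding number of $S_1(ix)$ is $d_1$. By the argument principle, $S_1$ has at most $d_1+m$ zeros in $\mathbf C^-$. Hence $S=S_2/S_1$ has at most $d_1+2m$ poles there, and it satisfies both estimates. $\square$

*Proof of Theorem 3.* We first construct $F_\varepsilon\in\mathcal A$ such that
$$\|F_\varepsilon-1\|_\infty\to0,\qquad N(HF_\varepsilon,\varepsilon)\le(\gamma(q)+o(1))L. \tag{16}$$
Let $H_0(s)=e^{-as^q}$, $c=a\cos(\pi q/2)$ and $\Omega=(L/c)^{1/q}$. The function
$$G(s)=\exp\big(LV(-s/\Omega)-L\big)$$
is bounded and holomorphic in $\mathbf C^-$. On the axis, $|G|=\max(|H_0|,e^{-L})$. For $|\omega|\le\Omega$, we have $H_0(i\omega)/G(i\omega)=e^{-iL\Phi(\omega/\Omega)}$. With $S$ from Lemma 2, put
$$Z(s)=\frac{G(s)S(s/\Omega)}{1-s/(L\Omega)},\qquad\rho(i\omega)=\Big(\frac{H_0(i\omega)}{Z(i\omega)}-1\Big)\mathbb 1_{\{|\omega|\le\Omega\}}.$$
Then $\|\rho\|_\infty\le CL^{-\alpha}$.

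Fix $p>1/(q\alpha)$. For large $L$, the contraction principle gives a unique solution $g_+\in\mathbf H^p_+$ of
$$g_+=-P_+[\rho(1+g_+)].$$
Let $g_-=P_-[\rho(1+g_+)]$. Both functions are real, and
$$(1+\rho)(1+g_+)=1+g_-,\qquad\|g_\pm\|_p\le CL^{-\alpha}\Omega^{1/p}\to0.$$

It follows that $D=H_0(1+g_+)-Z(1+g_-)$ vanishes for $|\omega|\le\Omega$. For $|\omega|>\Omega$, we have $|H_0|=e^{-L|\omega/\Omega|^q}$ and $|Z|\le2e^{-L}|1-i\omega/(L\Omega)|^{-1}$. Hence $\|D\|_p\le L^Ce^{-L}$.

Let $R$ be the sum of the principal parts of $Z(1+g_-)$ in $\mathbf C^-$. It is a rational filter of order at most $(\gamma(q)+o(1))L$, and $Z(1+g_-)-R\in\mathbf H^p_-$. Therefore, $H_0(1+g_+)-R=P_+D$.

Put $F_\varepsilon(s)=1+g_+(s+b)$. By (7), $F_\varepsilon\to1$ in $\mathcal A$ and
$$\|HF_\varepsilon-R(\cdot+b)\|_\infty\le L^Ce^{-L}.$$
Running the construction with $L+\sqrt L$ in place of $L$ gives (16). Statement (i) follows from (16) and Theorem 1.

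To prove (ii), let $\mathcal U_j$ consist of those $F\in\mathcal A$ for which there are $L>j$ and a rational filter $R$ of order at most $(\gamma(q)+1/j)L$ with $\|HF-R\|_\infty<e^{-L}$. This set is open. For any fixed rational filter $r$, (16) shows that $rF_\varepsilon\in\mathcal U_j$ for small $\varepsilon$ and that $rF_\varepsilon\to r$. Hence $\mathcal U_j$ is dense.

By Baire's theorem, $\bigcap_j\mathcal U_j$ contains some $F$ with $\|F-1\|_\infty<\eta$. For this $F$, the lower limit in (ii) is at most $\gamma(q)$. Theorem 1, applied to $HF$, gives equality. $\square$

Statement (ii) concerns a sequence of tolerances. In the sub-ideal limit $q\to1$, an explicit cascade of first-order lags is nearly optimal for all small tolerances. Let
$$K_q(s)=\prod_{k\ge1}(1+s/p_k)^{-1},\qquad p_k=k^{1/q}.$$
Comparison with an integral gives $\ln|K_q(i\omega)|\sim-c_q|\omega|^q$, where $c_q=\pi/(2\sin(\pi q/2))$.

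**Theorem 4.** *For every $q\in(0,1)$, the number $\bar\gamma(q)=\limsup_{\varepsilon\to0}N(K_q,\varepsilon)/\ln(1/\varepsilon)$ is finite. As $q\to1$,*
$$1\le\bar\gamma(q)/\gamma(q)\le1+O\big((1-q)^{1/3}\big).$$

*Proof of Theorem 4.* The lower estimate follows from Theorem 1. Fix $\theta\in(0,1/2)$ and put
$$\Omega=(L/c_q)^{1/q},\quad m=\lceil\Omega^q\rceil,\quad\rho=\theta^2\Omega,\quad T=\frac{q\,\Omega^{q-1}}{(1-q)(1-\theta)}.$$
Let $B_1(s)=\prod_{k\le m}(p_k-s)/(p_k+s)$. For $s=-\sigma+i\omega$ with $0\le\sigma\le\rho$, comparison of the factors gives
$$|K_q(s)/B_1(s)|\le|K_q(i\omega)|\prod_{k>m}(1-\sigma/p_k)^{-1}\le|K_q(i\omega)|e^{T\sigma}. \tag{17}$$

Define $d$ by $2\pi(1-\theta)/d=T+2L/\rho$. Let $B_2$ be the rational all-pass filter with simple poles $-\rho+ijd$, where $j\in\mathbf Z$ and $|jd|\le(1+\theta)\Omega$. Then $|B_2|\ge1$ in $\mathbf C^-$, and
$$\ln|B_2(s)|=\sum_jv(\omega-jd),\qquad v(y)=\frac12\ln\frac{(\rho+\sigma)^2+y^2}{(\rho-\sigma)^2+y^2}.$$
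For $\sigma\le\rho/2$, the function $v$ decreases in $|y|$, has integral $2\pi\sigma$, and satisfies $0\le v\le\min(\ln3,\,2\rho\sigma/y^2)$. Hence, for $|\omega|\le\Omega$,
$$\ln|B_2(s)|\ge\frac1d\int_{-\theta\Omega}^{\theta\Omega}v(y)\,dy-3\ge(T+2L/\rho)\sigma-3. \tag{18}$$

Let $B=B_1B_2$ and
$$J(s)=P_+(K_q/B)(s)=\frac1{2\pi i}\int_{i\mathbf R}\frac{K_q(z)}{B(z)}\frac{dz}{s-z}.$$
The function $K_q-BJ$ lies in $\mathbf H^2_+\ominus B\mathbf H^2_+$. Hence it is a rational filter whose order does not exceed that of $B$.

Move the contour to $\operatorname{Re}z=-\rho/2$ for $|\operatorname{Im}z|\le\Omega$ and to $\operatorname{Re}z=-1$ for $|\operatorname{Im}z|\ge\Omega$, joining the parts horizontally. By (17) and (18), $\|BJ\|_\infty\le e^{-L+o(L)}$. Counting the poles of $B$, we get
$$\bar\gamma(q)\le\frac1{c_q}+\frac{1+\theta}{\pi(1-\theta)}\Big(\frac q{c_q(1-q)(1-\theta)}+\frac2{\theta^2}\Big).$$
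For $q$ close to one, take $\theta=(1-q)^{1/3}$ and use $c_q\ge\pi/2$ together with (4). $\square$

## 5 The order for the unperturbed filters

Theorem 3(i) fails when no relative error is allowed.

**Theorem 5.** *For all $a,b>0$ and $0<q<1$,*
$$N(H_{a,b,q},\varepsilon)\sim\frac{\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}{\pi^2q}\quad\text{as }\varepsilon\to0.$$

*Proof of Theorem 5.* Put $n_L=L\ln L/(\pi^2q)$. Let $M_b(L)$ be the number of Hankel singular values of $H=H_{a,b,q}$ that exceed $e^{-L}$. By (8), $N(H,\varepsilon)\ge M_b(L)$.

Conversely, (8) gives a real rational $S$ with at most $M_{b/2}(L)$ poles in $\mathbf C^-$ such that $|H_{a,b/2,q}-S|\le2e^{-L}$ on the axis. For each $p\in(1,\infty)$,
$$\|H_{a,b/2,q}-S/(1-e^{-L}s)\|_p\le Ce^{-(1-1/p)L}.$$
Applying $P_+$, shifting by $b/2$ and using (7), we get $N(H,Ce^{-(1-1/p)L})\le M_{b/2}(L)$. Since $p$ is arbitrary, it suffices to prove that $M_b(L)\sim n_L$ for every $b>0$.

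*Reduction to a positive operator.* Under the Laplace transform, the Hankel operator corresponds to the bilinear form
$$\Gamma(f,g)=\frac1{2\pi i}\int_{i\mathbf R}H(-z)f(z)g(z)\,dz$$
on $\mathbf H^2_+$, normed by $\|f\|^2=\frac1{2\pi}\int|f(i\omega)|^2d\omega$.

Let $X=L^{1/q}(\ln L)^{-1/2}$, and fix $\theta\in(0,\pi/2)$ with $q(\pi-\theta)<\pi/2$. Deform the contour to the two sides of the cut $[b,b+X]$ and a remainder $\Sigma$. The latter consists of the arcs $b+Xe^{\pm i\varphi}$, $0<\varphi\le\theta$, and the rays $b+ye^{\pm i\theta}$, $y\ge X$. The cut contributes $\int_b^{b+X}wfg\,dx$, where
$$w(b+y)=\pi^{-1}e^{-ay^q\cos\pi q}\sin(ay^q\sin\pi q).$$

Let $z_1,\dots,z_r$ be the zeros of $w$ in $(b,b+X)$. Their number is $r=O(X^q)=o(L)$. Put
$$B(z)=\Big(\frac{X-z}{X+z}\Big)^{2k}\prod_{j=1}^r\frac{z_j-z}{z_j+z},\qquad k=\lceil L(\ln L)^{3/4}\rceil.$$
The weight $w_+=wB$ satisfies $0\le w_+\le e^{o(L)}$ on $[b,b+X]$.

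On $\Sigma$, we have $|B(z)|\le e^{-c_1kX/|z|}$ and $|H(-z)|\le e^{o(L)}$. On the rays, also $|H(-z)|\le e^{-c_1|z|^q}$. Split $\Sigma$ at $|z|=L^{1/q}(\ln L)^{1/8}$ and use $|f(z)g(z)|\le\|f\|\|g\|/(2\operatorname{Re}z)$. This gives
$$\Gamma(Bf,g)=\int_b^{b+X}w_+fg\,dx+O(e^{-2L})\|f\|\|g\|.$$
Multiplication by $B$ is an isometry whose range has codimension $2k+r=o(n_L)$. It therefore suffices to show that the positive form $\int_b^{b+X}w_+|f|^2dx$ has $(1+o(1))n_L$ eigenvalues above any threshold $e^{-L+O(1)}$.

*Upper estimate.* By Zolotarev's bound (see [3, Section 3]), for $Y>b$ and $j\ge1$ there is a Blaschke product $Q_j$ of degree $j$ in $\mathbf C^+$ with
$$\max_{[b,Y]}|Q_j|^2\le4\exp\big(-\pi^2j/\ln(4Y/b)\big).$$
Take $Y=b+X$, and recall that $\int_0^\infty|f(x)|^2dx\le\pi\|f\|^2$. On the subspace $Q_j\mathbf H^2_+$, of codimension $j$, the form is at most $\exp(o(L)-\pi^2j/\ln(4Y/b))\|f\|^2$. Since $\ln Y\sim q^{-1}\ln L$, the count is at most $(1+o(1))n_L$.

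*Lower estimate.* The nonzero eigenvalues of the form are those of the kernel $\sqrt{w_+(x)w_+(y)}/(x+y)$ on $L_2(b,b+X)$. As is classical, the unitary change of variable $t=\ln x$ turns the kernel $1/(x+y)$ into convolution with $1/(2\cosh(t/2))$. The Fourier transform of this function is $\pi/\cosh\pi\xi$.

Fix $\beta\in(0,1)$. Put $\Delta=\pi^2/(\beta L)$ and $X'=L^{1/q}(\ln L)^{-2/q}$. There are fewer than $L$ points $\ln b,\ln z_1,\dots,\ln z_r$. Hence there is an interval $E$ of length $\Delta/(3L)$ whose translates $E+j\Delta$, $j\in\mathbf Z$, all stay at distance at least $\Delta/(3L)$ from these points. The number of translates inside $[\ln b,\ln X']$ is $(\beta+o(1))n_L$.

On these translates, $w_+\ge e^{-o(L)}$, for the following reasons.

- The sine in $w$ has modulus at least $L^{-C}$, and the exponential is at least $e^{-o(L)}$.
- The first factor of $B$ is at least $e^{-CkX'/X}=e^{-o(L)}$.
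- The $O(L/\ln^2L)$ factors with $z_j\le2X'$ have modulus at least $L^{-C}$.
- The other $o(L)$ factors are at least $1/3$.

Let $\chi$ be a linear combination of the indicators of these translates. Integration over $|\xi|\le\pi/\Delta$ alone, with Parseval's identity for Fourier series, gives
$$\int\frac{|\widehat\chi(\xi)|^2}{\cosh\pi\xi}\,d\xi\ge c_1L^{-1}e^{-\beta L}\|\chi\|_2^2.$$
Testing the kernel on $\chi/\sqrt{w_+}$, we find $(\beta+o(1))n_L$ eigenvalues that are at least $e^{-\beta L-o(L)}$. Since $\beta<1$ is arbitrary, the proof is complete. $\square$

## 6 Illustrative examples

For $q=1/2$, equation (3) reads $\operatorname{artanh}\sqrt{x_q}+\arctan\sqrt{x_q}=\pi$. It gives
$$\gamma(1/2)=\pi^{-2}\ln\cosh y\approx0.409,$$
where $y\approx4.730$ is the first positive root of $\cos y\cosh y=1$. Consider any filter with $\ln|H(i\omega)|\sim-c|\omega|^{1/2}$, such as the heat conduction transfer function $1/\cosh\sqrt s$. By Theorem 1, its rational approximations of order $n$ have uniform error at least $(\varrho+o(1))^{-n}$, where $\varrho=e^{1/\gamma(1/2)}\approx11.53$. By Theorem 3(ii), no smaller $\varrho$ serves for the whole class.

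The other exponents illustrated in [8] give $\gamma(0.9)\approx2.14$ and $\gamma(0.99)\approx20.4$. Asymptotically, each decimal digit of accuracy then costs at least about $4.9$ and $47$ states, respectively.

Finally, the gain $\exp(-|\omega|/\ln^2(e+|\omega|))$ satisfies the Paley–Wiener condition, so it is the gain of a causal filter. Theorem 2 applies to it with every $q<1$. By (4), no filter with this gain has approximations of all orders $n$ with error $O(\theta^n)$, for any $\theta\in(0,1)$.

## 7 Conclusion

Causality permits the damping exponent $q$ to approach one, but the number of states per digit of accuracy must then grow like $1/(1-q)$. For gains $\exp(-(c+o(1))|\omega|^q)$, the exact lower limit of the order divided by $\ln(1/\varepsilon)$ is $\gamma(q)$. The filters (1) achieve this value as soon as a fixed relative error is admitted.

All these estimates are asymptotic as $\varepsilon\to0$ with $q$ fixed, and the perturbation in Theorem 3(ii) is not explicit. For a fixed $q$, we have not determined the infimum of $\limsup N(H,\varepsilon)/\ln(1/\varepsilon)$ over the filters of Theorem 1. It lies between $\gamma(q)$ and $\bar\gamma(q)$, whose ratio tends to one as $q\to1$.

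## References

[1] V.M. Adamjan, D.Z. Arov and M.G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, *Math. USSR-Sb.* **15** (1971) 31–73.

[2] L. Baratchart, A. Borichev, S. Chevillard, C. Coiffard and R. Zarouf. Lower bounds in $H^2$-rational approximation to Blaschke products, arXiv:2603.16295 (2026).

[3] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* **38** (2017) 1227–1248.

[4] H.W. Bode. *Network Analysis and Feedback Amplifier Design.* Van Nostrand, New York, 1945. For the form as an inequality, see also [6].

[5] H. Brezis. New questions related to the topological degree, in *The Unity of Mathematics*, Birkhäuser, Boston, 2006, 137–154.

[6] J. Bechhoefer. Kramers–Kronig, Bode, and the meaning of zero, arXiv:1107.0071 (2011).

[7] A. Córdoba and D. Córdoba. A pointwise estimate for fractionary derivatives with applications to partial differential equations, *Proc. Natl. Acad. Sci. USA* **100** (2003) 15316–15317.

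[8] N. Dokuchaev. On sub-ideal causal smoothing filters, *Signal Processing* **92** (2012) 219–223; arXiv:1012.5883.

[9] N. Dokuchaev. Sub-ideal causal smoothing filters for real sequences, arXiv:1411.7605 (2014).

[10] K. Glover, J. Lam and J.R. Partington. Rational approximation of a class of infinite-dimensional systems, I and II, *Math. Control Signals Systems* **3** (1990) 325–344 and **4** (1991) 233–246.

[11] A.A. Gonchar and E.A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions, *Math. USSR-Sb.* **62** (1989) 305–348.

[12] M. Green and B.D.O. Anderson. Model reduction by phase matching, *Math. Control Signals Systems* **2** (1989) 221–263.

[13] E.H. Lieb and M. Loss. *Analysis*, 2nd ed. American Mathematical Society, Providence, 2001.

[14] M.R. Opmeer. Decay of singular values of the Gramians of infinite-dimensional systems, *Proc. European Control Conference*, 2015.

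[15] V.V. Peller. *Hankel Operators and Their Applications.* Springer, New York, 2003.
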